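\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Loss}{\mathcal{L}^*}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}

\title{Error control of consistent PINNs for parabolic PDEs\\ without interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Mishra and Khan for consistent PINNs applied to the heat equation: under Besov regularity, the energy error is at most a constant times the discrete loss plus the recovery rate of the collocation grid. The proof needs no triangulation and no polynomial approximation. Each residual is replaced by its value at the nearest collocation point, and one oscillation estimate allows the resulting error to be absorbed. The remainder in the original statement, which multiplies spatial and temporal rates, is too small. We prove the bound with a corrected remainder and show that this remainder is best possible, apart from a logarithm in dimension two that is also present in the original.
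\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{RPK} approximate the solution of a partial differential equation (PDE) by making its residuals small at finitely many points. For such a method to be reliable, a small discrete loss must imply a small error. A loss is called consistent if this implication holds up to the error that no method using the same point values can avoid.

We study this question for the heat equation. Let $\Omega=(0,1)^d$ with $d\ge2$, let $\Omega_T:=\Omega\times(0,T]$ and $\Sigma:=\partial\Omega\times(0,T]$, and consider
\begin{equation}\label{pde}
\begin{cases}
u_t-\Delta u=f&\text{in }\Omega_T,\\
u=g&\text{on }\Sigma,\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
The functions $f$, $g$ and $u_0$ belong to Besov classes and are known only at the collocation points.

\subsection{Literature survey}
Bonito, DeVore, Petrova and Siegel \cite{BDPS} introduced consistent PINNs for elliptic problems. Mishra and Khan \cite{MK} proposed a consistent loss $\Loss$ for \eqref{pde} and stated an error bound for it in \cite[Section~5.4]{MK}. Both analyses construct a Lagrange interpolant of high order on a simplicial partition. They estimate its error through Whitney's theorem, near-best polynomials and inverse inequalities, and then compare its discrete and continuous fractional seminorms on each pair of simplices. A later revision of \cite{MK} replaces products of rates by sums in its interpolation estimates and retains this construction. Our references to \cite{MK} are to the version of June 2025. The framework has been extended to obstacle problems by Khan et al.\ \cite{KMM} and, again through piecewise polynomials, to curved domains by Singh \cite{Singh}.

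Bounds for a continuous norm by a discrete norm and a smoothness term are known as sampling inequalities \cite{MP,WR}. Comparing a function with a step function and absorbing its oscillation is a classical method for irregular sampling of band-limited functions; see Feichtinger and Gr\"ochenig \cite{FG}. The work closest to ours in method is that of Jaming and Malinnikova \cite{JM} and Jaming and Negreira \cite{JN}, who use wavelets to make such a comparison for $L^p$ norms of Besov functions.

Our other tools are also borrowed. The norm of the oscillation is the first averaged modulus of Sendov and Popov \cite{SP}. We estimate it with smooth Steklov means of higher order (compare \cite{DL}) and a Calder\'on-type formula with one-sided kernels (compare \cite{Rychkov}). The splitting of a fractional seminorm into near and far pairs is used by Faermann \cite{Faermann}. The logarithmic exponent for $d=2$ comes from \cite{BDPS}, and our lower bounds use the usual bump functions, as in \cite{BDPS,MK}.

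\subsection{Principal contributions}
We prove the error bound for $\Loss$ (Theorem~\ref{main}) from a single estimate, Theorem~\ref{osc}. The step function built from samples at spacing $h$ is in general only first-order accurate. However, its error is at most a small fraction of the norm being estimated, plus a term of the full order in $h$. The small fraction can be moved to the left-hand side, so an accurate reconstruction is never needed. We show that this works for the discrete fractional seminorms, across the edges of $\partial\Omega$, and for functions with values in any Banach space. The same two lemmas therefore treat space and time and all three residuals. The points need not form a uniform grid.

The bound as printed in \cite{MK} is false, so we prove a corrected statement. The remainder must be a sum of spatial and temporal rates, and the temporal rate of the boundary data loses $1/4$. Two definitions must also be read as they are used in the proof in \cite{MK}, and not as they are displayed. Section~\ref{corrections} shows that these changes are necessary. The model classes are not narrowed.

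\subsection{Outline of paper}
Section~\ref{setting} fixes the spaces, the loss and the classical results we use. Section~\ref{oscillation} proves the oscillation estimate. Section~\ref{recovery} contains the lower bounds, which are needed only for sharpness. Section~\ref{norms} discretizes the norms and proves the error bound, and Section~\ref{conclusion} concludes.

\section{Function spaces and numerical framework}\label{setting}
\subsection{Function spaces}
Let $E$ be a Banach space and $Q\subset\R^n$ a cube. For $s>0$, $1\le p\le\infty$ and a fixed integer $r>s$, the space $B^s_p(Q;E)=B^s_{p,\infty}(Q;E)$ has the norm
\[
\|w\|_{B^s_p}:=\|w\|_{L^p(Q;E)}+\sup_{y\ne0}|y|^{-s}\|\Delta_y^rw\|_{L^p(Q\cap(Q-ry);E)},
\]
where $\Delta^r_y$ is the $r$th forward difference. It contains the Besov spaces with finite fine index. We omit $E$ when $E=\R$. For $s>(d-1)/p$, we let $B^s_p(\partial\Omega;E)$ consist of the continuous functions on $\partial\Omega$ that belong to $B^s_p$ on each face, normed by the sum over the faces. A bounded linear map $E\to E'$ acts on these spaces with the same bound.

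Throughout, $D$ is either $[0,1]^n$, or $\partial\Omega$ with surface measure and $n=d-1$. Results for $[0,1]$ transfer to $[0,T]$ by scaling. In both cases closed balls satisfy
\begin{equation}\label{volume}
|D\cap B(x,\rho)|\lesssim\rho^n .
\end{equation}
Constants in $\lesssim$ and $\asymp$ may depend on the dimension, $T$, the fixed indices and the constant $C_0$ below. They never depend on $E$, on the functions or on the number of points. For $0<a<1$ we put
\[
|w|_{H^a(D;E)}^2:=\int_D\int_D\frac{\|w(x)-w(y)\|_E^2}{|x-y|^{n+2a}}\,dx\,dy,
\qquad \|w\|_{H^a}:=\|w\|_{L^2}+|w|_{H^a}.
\]
The boundary space $H^{1/2,1/4}(\Sigma)$ and the energy space $V$ are defined by the norms
\begin{align*}
\|g\|_{H^{1/2,1/4}(\Sigma)}&:=\|g\|_{L^2(0,T;H^{1/2}(\partial\Omega))}+|g|_{H^{1/4}(0,T;L^2(\partial\Omega))},\\
\|v\|_V&:=\|v\|_{L^2(0,T;H^1(\Omega))}+\|v_t\|_{L^2(0,T;H^{-1}(\Omega))}.
\end{align*}
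We use three classical results, none of which concerns sampling.

\smallskip\noindent\textbf{Well-posedness.} Problem \eqref{pde} has a unique solution in $V$ for all data in $L^2(0,T;H^{-1}(\Omega))\times H^{1/2,1/4}(\Sigma)\times L^2(\Omega)$, and every $v\in V$ satisfies
\begin{equation}\label{stability}
\|v\|_V\asymp\|v_t-\Delta v\|_{L^2(0,T;H^{-1}(\Omega))}+\|v|_\Sigma\|_{H^{1/2,1/4}(\Sigma)}+\|v(\cdot,0)\|_{L^2(\Omega)}.
\end{equation}
See \cite[Chapter~4, Section~15.5]{LM} and, for Lipschitz cylinders, \cite{Costabel,DNS}. This is also the starting point of \cite{MK}.

\smallskip\noindent\textbf{Besov trace and embedding.} For $s>1/2$, the trace on a face $\Gamma$ of $\Omega$ is bounded from $B_2^s(\Omega)$ to $B_2^{s-1/2}(\Gamma)$. For $1\le p<2$ and $s>d/p$, we have $B^s_p(\Omega)\hookrightarrow B_2^{s-d/p+d/2}(\Omega)$. See \cite[Section~2.7]{Triebel} together with the extension theorem of \cite{DS}.

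\smallskip\noindent\textbf{Sobolev inequality.} For $\phi\in H^1_0(\Omega)$, we have $\|\phi\|_{L^{2d/(d-2)}}\lesssim\|\nabla\phi\|_{L^2}$ if $d\ge3$. If $d=2$, then $\|\phi\|_{L^\lambda}\le C\lambda\|\nabla\phi\|_{L^2}$ for all $1\le\lambda<\infty$, with an absolute constant $C$. See \cite[Sections~7.7--7.8]{GT}.

\subsection{Model classes, data sites and the loss}
As in \cite[Section~4.5]{MK}, the data are measured in the spaces
\begin{equation}\label{classes}
\begin{aligned}
\B&:=B^\theta_{p'}(0,T;B^s_p(\Omega)),&& p\ge\tfrac{2d}{d+2},\quad p'\ge2,\quad s>d/p,\quad\theta>1/p',\\
\overline\B&:=B^{\bar\theta}_2(0,T;B^{\bar s}_2(\Omega)),&&\bar s>d/2,\quad\bar\theta>1/2,\\
\B_0&:=B^{\check s}_{\check p}(\Omega),&&1\le\check p\le\infty,\quad\check s>d/\check p.
\end{aligned}
\end{equation}
Here $p$ and $p'$ are independent and may be infinite. With $\|g\|_{\Tr(\overline\B)}:=\inf\{\|W\|_{\overline\B}:W|_\Sigma=g\}$, set
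\begin{equation}\label{Unorm}
\|v\|_\U:=\max\big\{\|v_t-\Delta v\|_\B,\ \|v|_\Sigma\|_{\Tr(\overline\B)},\ \|v(\cdot,0)\|_{\B_0}\big\},
\qquad \U:=\{u\in V:\|u\|_\U\le1\}.
\end{equation}
When $\|v\|_\U<\infty$, the three functions in \eqref{Unorm} are continuous by Theorem~\ref{osc}, so their point values are defined.

Choose $\tilde m\ge2$ points $x_i\in\overline\Omega$, $\bar m$ points $\bar x_i\in\partial\Omega$ and $\hat m$ times $t_j\in[0,T]$. The data sites for $f$, $g$ and $u_0$ are
\[
\mathcal X:=\{(x_i,t_j)\},\qquad\mathcal Y:=\{(\bar x_i,t_j)\},\qquad\mathcal Z:=\{(x_i,0)\}.
\]
Fix $C_0>0$. A set of $N$ points in $D$ is \emph{well spread} if every point of $D$ is within distance $C_0N^{-1/n}$ of it. The data sites are well spread if each of $\{x_i\}$, $\{\bar x_i\}$ and $\{t_j\}$ is. This includes the uniform grids of \cite{MK}, with no relation required between their mesh sizes.

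For $d\ge3$ let $\gamma:=2d/(d+2)$ and $\Lambda:=1$. For $d=2$ let $\gamma:=1+1/\log\tilde m$ and $\Lambda:=1+\log\tilde m$; in this case the proof works equally for any $\gamma\ge1$. Given $v$, denote its residuals by
\begin{equation}\label{residuals}
F:=f+\Delta v-v_t,\qquad G:=g-v|_\Sigma,\qquad e_0:=u_0-v(\cdot,0).
\end{equation}
The consistent loss is $\Loss(v):=\Lambda L_1+2L_2+L_3+L_4+L_5$, where
\begin{align*}
L_1^2&:=\frac1{\hat m}\sum_j\Big[\frac1{\tilde m}\sum_i|F(x_i,t_j)|^\gamma\Big]^{2/\gamma},\\
L_2^2&:=\frac1{\hat m\bar m}\sum_j\sum_i|G(\bar x_i,t_j)|^2,\\
L_3^2&:=\frac1{\hat m\bar m^2}\sum_j\sum_{i\ne k}\frac{|G(\bar x_i,t_j)-G(\bar x_k,t_j)|^2}{|\bar x_i-\bar x_k|^d},\\
L_4^2&:=\frac1{\hat m^2\bar m}\sum_{j\ne l}\sum_i\frac{|G(\bar x_i,t_j)-G(\bar x_i,t_l)|^2}{|t_j-t_l|^{3/2}},\\
L_5^2&:=\frac1{\tilde m}\sum_i|e_0(x_i)|^2.
\end{align*}
Finally, with $\bar\alpha:=\frac{\bar s-1}{d-1}$ and $\check\alpha:=\frac{\check s}d-\big(\frac1{\check p}-\frac12\big)_+$, we define the remainder
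\begin{equation}\label{remainder}
\Rem_\Lambda:=\Lambda\tilde m^{-s/d}+\hat m^{-\theta}+\bar m^{-\bar\alpha}+\hat m^{-(\bar\theta-1/4)}+\tilde m^{-\check\alpha}.
\end{equation}
We write $\Rem_1$ for the same expression with $\Lambda$ replaced by $1$.

\section{Mollification and local oscillation}\label{oscillation}
For $w:D\to E$ and $x\in D$, define the oscillation and the mean oscillation by
\[
\osc_\rho w(x):=\sup_{y\in D\cap B(x,\rho)}\|w(y)-w(x)\|_E,\qquad
\mu_\ell w(x):=\ell^{-n}\int_{D\cap B(x,2\ell)}\|w(y)-w(x)\|_E\,dy.
\]
H\"older's inequality, Fubini's theorem and \eqref{volume} give
\begin{equation}\label{mean}
\|\mu_\ell w\|_{L^q}\lesssim\|w\|_{L^q},\qquad\|\mu_\ell w\|_{L^2}\lesssim\ell^a|w|_{H^a}.
\end{equation}
The following theorem bounds the oscillation on a fine scale by a small multiple of the mean oscillation on a coarser scale.

\begin{theorem}\label{osc}
Let $1\le q\le p\le\infty$, $s>n/p$ and $0<\alpha<\min\{s,1\}$. Every $w\in B^s_p(D;E)$ has a continuous representative. It satisfies $\sup_D\|w\|_E\lesssim\|w\|_{B^s_p}$ and
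\begin{equation}\label{key}
\|\osc_\rho w\|_{L^q(D)}\lesssim\Big(\frac\rho\ell\Big)^\alpha\Big(\|\mu_\ell w\|_{L^q(D)}+\ell^s\|w\|_{B^s_p}\Big),\qquad0<\rho\le\ell\le\tfrac18 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Case (i): $D=[0,1]^n$.} Put $M:=\|w\|_{B^s_p}$ and $Q_\lambda:=[0,\lambda]^n$, and extend $w$ by zero. By the symmetries of the cube, it suffices to prove continuity and the uniform bound on $Q_{5/8}$, and to estimate $\osc_\rho w$ on $Q_{1/2}$.

Fix a smooth $\psi$ with integral one and compact support in $\{y\in(0,\infty)^n:|y|<1/(2r)\}$. Define
\[
A_\tau w(x):=\int w(x+\tau y)\varphi(y)\,dy,\qquad
\varphi(y):=\sum_{j=1}^r(-1)^{j+1}\binom rj j^{-n}\psi(y/j).
\]
Then $\int\varphi=1$ and $w-A_\tau w=(-1)^r\int\Delta^r_{\tau y}w\,\psi(y)\,dy$. Hence $z_\tau:=(A_{\tau/2}-A_\tau)w$ satisfies
\begin{equation}\label{pieces}
\|z_\tau\|_{L^p(Q_{3/4})}\lesssim\tau^sM,\qquad\tau\le\tfrac18 .
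\end{equation}
The convolutions $A_\tau$ commute, and $A_\tau^2w\to w$ in $L^1$ as $\tau\to0$. Telescoping gives
\begin{equation}\label{telescope}
w=A_\ell^2w+\sum_{\tau=\ell,\ell/2,\ell/4,\dots}(A_{\tau/2}+A_\tau)z_\tau .
\end{equation}
By H\"older's inequality and \eqref{pieces}, the term of index $\tau$ is $O(\tau^{s-n/p}M)$ on $Q_{5/8}$. The series thus converges uniformly there. Taking $\ell=1/8$ proves continuity and the uniform bound.

Both $A_\tau^2$ and $A_{\tau/2}+A_\tau$ have the form $K_\tau z(x)=\int z(x+\tau y)\kappa(y)\,dy$, with a fixed smooth $\kappa$ supported in $(0,\infty)^n\cap B(0,1)$. For $x\in Q_{1/2}$ and $\rho,\tau\le1/8$, we have
\begin{equation}\label{kernel}
\osc_\rho K_\tau z(x)\lesssim
\begin{cases}
(\rho/\tau)\,\mu_\tau z(x),&\rho\le\tau,\\
\tau^{-n/p}\|z\|_{L^p(D\cap B(x,2\rho))},&\tau<\rho.
\end{cases}
\end{equation}
The second bound is H\"older's inequality. The first follows by integrating
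\[
\nabla K_\tau z(x')=-\frac1\tau\int\big(z(x'+\tau y)-z(x)\big)\nabla\kappa(y)\,dy
\]
along segments in $D\cap B(x,\rho)$. The right-hand side of \eqref{kernel} involves $z$ only on $Q_{3/4}$. By Fubini's theorem, its norm in $L^p(Q_{1/2})$ is at most $C\|z\|_{L^p(Q_{3/4})}$ times $\rho/\tau$ in the first case and $(\rho/\tau)^{n/p}$ in the second.

Apply \eqref{kernel} to each term of \eqref{telescope}, and use $q\le p$ and \eqref{pieces} in the sum. This gives
\[
\|\osc_\rho w\|_{L^q(Q_{1/2})}\lesssim\frac\rho\ell\|\mu_\ell w\|_{L^q(D)}
+M\sum_{\rho\le\tau\le\ell}\Big(\frac\rho\tau\Big)^\alpha\tau^s
+M\sum_{\tau<\rho}\Big(\frac\rho\tau\Big)^{n/p}\tau^s .
\]
The two geometric sums are $O(\rho^\alpha\ell^{s-\alpha})$ and $O(\rho^s)$. Since $\rho^s\le\rho^\alpha\ell^{s-\alpha}$, we obtain \eqref{key}.

\textbf{Case (ii): $D=\partial\Omega$.} Suppose that $x\in\Gamma$ and $y\in\Gamma'$ lie on different faces and that $|x-y|\le\rho$. The faces are adjacent, so after a symmetry $x=(0,x_2,x'')$ and $y=(y_1,0,y'')$. Let $P:\Gamma\to\Gamma'$ exchange the first two coordinates, and let $\xi:=(0,0,x'')\in\Gamma\cap\Gamma'$. Each step of the chain $x,\xi,Px,y$ has length at most $\rho$ and stays in one face. Therefore
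\[
\|w(x)-w(y)\|_E\le\osc_\rho(w|_\Gamma)(x)+2\osc_\rho(w|_{\Gamma'})(Px).
\]
As $P$ preserves measure, $\|\osc_\rho w\|_{L^q(D)}\lesssim\sum_\Gamma\|\osc_\rho(w|_\Gamma)\|_{L^q(\Gamma)}$. We conclude by Case (i) on each face, since $\mu_\ell(w|_\Gamma)\le\mu_\ell w$ on $\Gamma$.
\end{proof}

\section{Optimal recovery}\label{recovery}
Let $R^*(\U,\mathcal X,\mathcal Y,\mathcal Z)_V$ be the infimum, over all maps from the sampled values of $(f,g,u_0)$ to $V$, of the worst error on $\U$. In this section we bound it from below and identify the remainder that an error bound must have. The matching upper bound is Corollary~\ref{optimal}.

\subsection{Lower bound for the recovery of $u$}
\begin{theorem}\label{lower}
For any choice of the points $x_i$, $\bar x_i$ and $t_j$, there is $u\in\U$ whose data vanish at all data sites and for which $\|u\|_V\gtrsim\Rem_1$. Consequently $R^*(\U,\mathcal X,\mathcal Y,\mathcal Z)_V\gtrsim\Rem_1$.
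\end{theorem}

\begin{proof}
Given at most $N$ points in $[0,1]^n$, divide this cube into cubes of side $h:=1/\lceil(2N)^{1/n}\rceil$. At least half of them have none of the points in their interior. Fix a nonzero $b\in C_c^\infty((0,1)^n)$ with $0\le b\le1$, and let $\eta$ be the sum of its copies $b((\cdot-\xi)/h)$ on these empty cubes. Then $\eta$ vanishes near the given points, and scaling gives
\[
\|\nabla^k\eta\|_{L^\infty}\lesssim h^{-k},\qquad\int\eta\ge\frac12\int b,\qquad|\eta|_{H^a}\gtrsim h^{-a}.
\]
Testing against a fixed $\chi\in C_c^\infty((0,1)^n)$ with $\|1-\chi\|_{L^1}\le\frac14\int b$ also gives $\|\eta\|_{H^{-1}}\gtrsim1$.

If a smooth function $w$ on a cube satisfies $\|\nabla^kw\|_{L^p}\lesssim h^{\sigma-k}$ for $k=0$ and $k=r>\sigma$, then $\|\Delta_y^rw\|_{L^p}\lesssim h^\sigma\min\{1,|y|/h\}^r\le|y|^\sigma$. Hence $\|w\|_{B^\sigma_p}\lesssim1$. Each of the following data is therefore bounded in its model norm. In each case the other two data are zero.

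\textbf{Case (i):} Build $\eta$ from the times $t_j/T$, so that $h\asymp\hat m^{-1}$. The source $f=h^\theta\eta(t/T)$ has norm $\gtrsim\hat m^{-\theta}$ in $L^2(0,T;H^{-1}(\Omega))$. The boundary datum $g=h^{\bar\theta}\eta(t/T)$ has norm $\gtrsim\hat m^{-(\bar\theta-1/4)}$ in $H^{1/2,1/4}(\Sigma)$.

\textbf{Case (ii):} Build $\eta$ from the points $x_i$, so that $h\asymp\tilde m^{-1/d}$. The source $f=h^s\eta(x)$ has norm $\gtrsim\tilde m^{-s/d}$ in $L^2(0,T;H^{-1}(\Omega))$. For $u_0$, take $h^{\check s}\eta$ if $\check p\ge2$, and $h^{\check s-d/\check p}$ times a single bump of $\eta$ if $\check p<2$. Then $\|u_0\|_{L^2}\gtrsim\tilde m^{-\check\alpha}$.

\textbf{Case (iii):} Write $x=(x',x_d)$ and build $\eta$ from the projections $\bar x_i'\in[0,1]^{d-1}$, so that $h\asymp\bar m^{-1/(d-1)}$. The function $W=h^{\bar s-1/2}\eta(x')e^{-x_d/h}$ satisfies $\|\nabla^kW\|_{L^2(\Omega)}\lesssim h^{\bar s-k}$. For $g=W|_\Sigma$, the face $x_d=0$ alone gives $\|g\|_{H^{1/2,1/4}(\Sigma)}\gtrsim h^{\bar s-1}\asymp\bar m^{-\bar\alpha}$.

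Choose the example corresponding to the largest term of $\Rem_1$ and multiply it by a small constant. By \eqref{stability}, its solution $u$ has the required properties. The last claim holds because $u$ and $-u$ have the same samples.
\end{proof}

\subsection{Remarks on the original statement}\label{corrections}
Theorem~\ref{main} differs from the statement in \cite[Section~5.4]{MK} in three ways.

\smallskip\noindent\textbf{The remainder.} The printed remainder is
\[
\max\{\Lambda\tilde m^{-s/d}\hat m^{-\theta},\ \bar m^{-\bar\alpha}\hat m^{-\bar\theta},\ \tilde m^{-\check s/d}\},
\]
up to a constant. It tends to zero as $\tilde m,\bar m\to\infty$ with $\hat m$ fixed. Now take $u$ from Theorem~\ref{lower} and $v=0$. Then $\Loss(v)=0$, while $\|u-v\|_V\gtrsim\Rem_1\ge\hat m^{-\theta}$. The printed bound therefore fails, with either version of the two definitions discussed next, and every valid remainder is $\gtrsim\Rem_1$.

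\smallskip\noindent\textbf{The initial term.} The term $L_5$ appears in the squared loss of \cite[Section~2.2]{MK} and is used in the proof there, but it is missing from the loss displayed in \cite[Section~5.4]{MK}. Without it, $v=0$ has zero loss on every grid for $u=c\,e^{-d\pi^2t}\prod_k\sin(\pi x_k)$.

\smallskip\noindent\textbf{The norm $\|v\|_\U$.} The printed definition has $\|\Delta v\|_\B$ and $\|u_0\|_{\B_0}$ in place of the first and third entries of \eqref{Unorm}, although the proof there needs \eqref{Unorm}. The printed norm does not suffice. Take $u=0$ and $v=h^\theta\eta(t/T)\chi(x)$, with $\eta$ from Case (i) and a fixed nonzero $\chi\in C_c^\infty(\Omega)$. The printed norm is bounded and $\Loss(v)=0$, but $\|v\|_V\gtrsim\hat m^{1-\theta}$. For $\bar\theta\ge\theta$ and sufficiently fine spatial grids, this is not $O(\Rem_\Lambda)$.

\section{Discretization of norms}\label{norms}
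We now compare continuous and discrete norms, and then apply the comparison to the residuals. In the first two subsections, $\{\xi_1,\dots,\xi_N\}\subset D$ is well spread and $h:=C_0N^{-1/n}$. Let $\nu(x)$ be the point $\xi_i$ nearest to $x$, with ties resolved by the smallest index. By \eqref{volume},
\begin{equation}\label{nearest}
|x-\nu(x)|\le h,\qquad|\nu^{-1}(\xi_i)|\lesssim N^{-1},\qquad\|w(x)-w(\nu(x))\|_E\le\osc_hw(x).
\end{equation}

\subsection{Discrete $L^q$ norm}
For $1\le q<\infty$, define $\|w\|_{L^q}^*:=\big(N^{-1}\sum_i\|w(\xi_i)\|_E^q\big)^{1/q}$.

\begin{lemma}\label{Lq}
Let $q\le p\le\infty$ and $s>n/p$. Every $w\in B^s_p(D;E)$ satisfies
\[
\|w\|_{L^q}\lesssim\|w\|_{L^q}^*+N^{-s/n}\|w\|_{B^s_p}.
\]
\end{lemma}

\begin{proof}
Let $K\ge1$ with $Kh\le1/8$. By \eqref{nearest}, Theorem~\ref{osc} with $\rho=h$ and $\ell=Kh$, and \eqref{mean},
\[
\|w\|_{L^q}\le\|w\circ\nu\|_{L^q}+\|\osc_hw\|_{L^q}
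\le C\|w\|_{L^q}^*+CK^{-\alpha}\big(\|w\|_{L^q}+(Kh)^s\|w\|_{B^s_p}\big),
\]
with $C$ independent of $K$. Fix $K$ so that $CK^{-\alpha}\le1/2$, and absorb $\|w\|_{L^q}$ into the left-hand side. If $Kh>1/8$ for this $K$, then $N\lesssim1$ and the claim follows from $\|w\|_{L^q}\lesssim\|w\|_{B^s_p}$.
\end{proof}

\subsection{Discrete $H^a$ seminorm}
Define
\[
|w|_{H^a}^*:=\Big(\frac1{N^2}\sum_{i\ne k}\frac{\|w(\xi_i)-w(\xi_k)\|_E^2}{|\xi_i-\xi_k|^{n+2a}}\Big)^{1/2}.
\]

\begin{lemma}\label{Ha}
Let $0<a\le1/2$ and $s>n/2$. Every $w\in B^s_2(D;E)$ satisfies $|w|_{H^a}\lesssim\|w\|_{B^s_2}$ and
\[
|w|_{H^a}\lesssim|w|_{H^a}^*+N^{-(s-a)/n}\|w\|_{B^s_2}.
\]
\end{lemma}

\begin{proof}
Choose $a<\alpha<\min\{s,1\}$. For $\varepsilon\le\ell\le1/8$, Theorem~\ref{osc} and a geometric sum give
\begin{equation}\label{shells}
S(\varepsilon):=\Big(\sum_{\rho=\varepsilon,\varepsilon/2,\dots}\rho^{-2a}\|\osc_\rho w\|_{L^2}^2\Big)^{1/2}
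\lesssim\Big(\frac\varepsilon\ell\Big)^{\alpha-a}\Big(\ell^{-a}\|\mu_\ell w\|_{L^2}+\ell^{s-a}\|w\|_{B^s_2}\Big).
\end{equation}
By \eqref{volume}, the pairs with $\rho/2<|x-y|\le\rho$ contribute at most $C\rho^{-2a}\|\osc_\rho w\|_{L^2}^2$ to $|w|_{H^a}^2$. So the pairs with $|x-y|\le\varepsilon$ contribute at most $CS(\varepsilon)^2$. Taking $\varepsilon=\ell=1/8$, we get
\[
|w|_{H^a}\lesssim S(1/8)+\|w\|_{L^2}\lesssim\|w\|_{B^s_2},
\]
which is the first claim.

Next take $\varepsilon=h$. If $|x-y|>h$, then \eqref{nearest} gives $|\nu(x)-\nu(y)|\le3|x-y|$ and
\[
\|w(x)-w(y)\|_E\le\|w(\nu(x))-w(\nu(y))\|_E+\osc_hw(x)+\osc_hw(y).
\]
The first term vanishes when $\nu(x)=\nu(y)$. Since each cell $\nu^{-1}(\xi_i)$ has measure $\lesssim N^{-1}$, this term contributes at most $C(|w|_{H^a}^*)^2$. The other two contribute at most $Ch^{-2a}\|\osc_hw\|_{L^2}^2\le CS(h)^2$, because \eqref{volume} implies $\int_{D\setminus B(x,h)}|x-y|^{-n-2a}\,dy\lesssim h^{-2a}$. Thus $|w|_{H^a}\lesssim|w|_{H^a}^*+S(h)$. For $\ell=Kh\le1/8$ with $K\ge1$, the bounds \eqref{shells} and \eqref{mean} now give
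\[
|w|_{H^a}\le C|w|_{H^a}^*+CK^{a-\alpha}\big(|w|_{H^a}+(Kh)^{s-a}\|w\|_{B^s_2}\big).
\]
Fix $K$ so that $CK^{a-\alpha}\le1/2$, and absorb $|w|_{H^a}$, which is finite by the first claim. If $Kh>1/8$, then $N\lesssim1$ and the first claim implies the second.
\end{proof}

\subsection{Error control by the discrete loss}
It remains to apply the two lemmas one variable at a time.

\begin{theorem}\label{main}
Let $d\ge2$, let the spaces be as in \eqref{classes}, and let the data sites be well spread. Let $u$ solve \eqref{pde}, where $\|f\|_\B$, $\|g\|_{\Tr(\overline\B)}$ and $\|u_0\|_{\B_0}$ are at most one. Then every $v\in V$ with $\|v\|_\U<\infty$ satisfies
\[
\|u-v\|_V\lesssim\Loss(v)+(1+\|v\|_\U)\,\Rem_\Lambda,
\]
with $\Rem_\Lambda$ as in \eqref{remainder} and a constant independent of $u$, $v$, $\tilde m$, $\bar m$ and $\hat m$.
\end{theorem}

\begin{proof}
Put $M:=1+\|v\|_\U$. The residuals $F$, $G$ and $e_0$ in \eqref{residuals} have norm at most $M$ in $\B$, $\Tr(\overline\B)$ and $\B_0$, respectively. We estimate the norms that occur in \eqref{stability} for $u-v$.

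\textbf{Interior residual.} We first show that every $w\in B^s_p(\Omega)$ satisfies
\begin{equation}\label{negative}
\|w\|_{H^{-1}(\Omega)}\lesssim\Lambda\big(\|w\|_{L^\gamma}^*+\tilde m^{-s/d}\|w\|_{B^s_p}\big).
\end{equation}
For $d\ge3$, the Sobolev inequality gives $\|w\|_{H^{-1}}\lesssim\|w\|_{L^\gamma}$, and we apply Lemma~\ref{Lq} with $q=\gamma\le p$. For $d=2$, the Sobolev inequality with $\lambda=\Lambda$ and H\"older's inequality give
\[
\|w\|_{H^{-1}}\lesssim\Lambda\|w\|_{L^1}^{1-1/\Lambda}\|w\|_{L^\infty}^{1/\Lambda}
\le\Lambda\,\tilde m^{s/(2\Lambda)}\big(\|w\|_{L^1}+\tilde m^{-s/2}\|w\|_{L^\infty}\big).
\]
Here $\tilde m^{s/(2\Lambda)}\le e^{s/2}$ and $\|w\|_{L^\infty}\lesssim\|w\|_{B^s_p}$. Lemma~\ref{Lq} with $q=1$ and the inequality $\|w\|_{L^1}^*\le\|w\|_{L^\gamma}^*$ yield \eqref{negative}.

Theorem~\ref{osc} in time, with $E=B^s_p(\Omega)$, gives $\|F(t)\|_{B^s_p}\lesssim M$ for every $t$. Apply Lemma~\ref{Lq} in time with $E=H^{-1}(\Omega)$ and $q=2\le p'$, and then \eqref{negative} at each $t_j$. We obtain
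\begin{align}
\|F\|_{L^2(0,T;H^{-1}(\Omega))}
&\lesssim\Big(\frac1{\hat m}\sum_j\|F(t_j)\|_{H^{-1}}^2\Big)^{1/2}+M\hat m^{-\theta}\notag\\
&\lesssim\Lambda L_1+M\big(\Lambda\tilde m^{-s/d}+\hat m^{-\theta}\big).\label{est1}
\end{align}

\textbf{Boundary residual, spatial part.} Let $Y:=B_2^{\bar s-1/2}(\partial\Omega)$. Since $\bar s-1/2>(d-1)/2$, both lemmas apply to elements of $Y$, and $Y$ embeds in $H^{1/2}(\partial\Omega)$ and in $C(\partial\Omega)$. The trace theorem gives $\|G\|_{B_2^{\bar\theta}(0,T;Y)}\lesssim M$. Hence, by Theorem~\ref{osc} and the first claim of Lemma~\ref{Ha},
\begin{equation}\label{Gbounds}
\sup_t\|G(t)\|_Y+|G|_{H^{1/4}(0,T;Y)}\lesssim M.
\end{equation}
Apply Lemma~\ref{Lq} in time with $E=H^{1/2}(\partial\Omega)$. Then apply both lemmas on $\partial\Omega$ to each $G(t_j)$, with $q=2$ and $a=1/2$, so that $n+2a=d$. This gives
\begin{align}
\|G\|_{L^2(0,T;H^{1/2}(\partial\Omega))}
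&\lesssim\Big(\frac1{\hat m}\sum_j\|G(t_j)\|_{H^{1/2}}^2\Big)^{1/2}+M\hat m^{-\bar\theta}\notag\\
&\lesssim L_2+L_3+M\big(\bar m^{-\bar\alpha}+\hat m^{-\bar\theta}\big).\label{est2}
\end{align}

\textbf{Boundary residual, temporal part.} Here we discretize space first. Let $E:=\R^{\bar m}$ with the norm $(\bar m^{-1}\sum_i|c_i|^2)^{1/2}$, and let $\mathbf G(t):=(G(\bar x_i,t))_i$. The sampling map $Y\to E$ is bounded independently of $\bar m$ because $Y\hookrightarrow C(\partial\Omega)$. Thus $\|\mathbf G\|_{B_2^{\bar\theta}(0,T;E)}\lesssim M$. For all $t$ and $t'$, Lemma~\ref{Lq} on $\partial\Omega$ gives
\[
\|G(t)-G(t')\|_{L^2(\partial\Omega)}\lesssim\|\mathbf G(t)-\mathbf G(t')\|_E+\bar m^{-\bar\alpha}\|G(t)-G(t')\|_Y.
\]
Square this, integrate against $|t-t'|^{-3/2}$ and use \eqref{Gbounds}. Then apply Lemma~\ref{Ha} to $\mathbf G$ with $a=1/4$, noting that $|\mathbf G|_{H^{1/4}}^*=L_4$. We get
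\begin{equation}\label{est3}
|G|_{H^{1/4}(0,T;L^2(\partial\Omega))}\lesssim|\mathbf G|_{H^{1/4}(0,T;E)}+M\bar m^{-\bar\alpha}
\lesssim L_4+M\big(\hat m^{-(\bar\theta-1/4)}+\bar m^{-\bar\alpha}\big).
\end{equation}

\textbf{Initial residual.} Apply Lemma~\ref{Lq} with $q=2$. If $\check p<2$, first use $\B_0\hookrightarrow B_2^{d\check\alpha}(\Omega)$, where $d\check\alpha>d/2$. In either case
\begin{equation}\label{est4}
\|e_0\|_{L^2(\Omega)}\lesssim L_5+M\tilde m^{-\check\alpha}.
\end{equation}
Inserting \eqref{est1}, \eqref{est2}, \eqref{est3} and \eqref{est4} into \eqref{stability} proves the theorem.
\end{proof}

\begin{corollary}\label{optimal}
For well-spread data sites, $\Rem_1\lesssim R^*(\U,\mathcal X,\mathcal Y,\mathcal Z)_V\lesssim\Rem_\Lambda$. Unless $d=2$ and $p=1$, we have $R^*(\U,\mathcal X,\mathcal Y,\mathcal Z)_V\asymp\Rem_1$, and no other choice of the points $x_i$, $\bar x_i$, $t_j$ gives a better order.
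\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{lower}. For the upper bound, assign to the samples of $u\in\U$ any $v\in\U$ with the same samples. Then $\Loss(v)=0$, and Theorem~\ref{main} applies. If $d=2$ and $p>1$, then $L^q(\Omega)\hookrightarrow H^{-1}(\Omega)$ for $q=\min\{p,2\}$. So \eqref{negative}, and with it Theorem~\ref{main}, also holds with $(\gamma,\Lambda)$ replaced by $(q,1)$.
\end{proof}

\section{Conclusion}\label{conclusion}
We have derived error control for the consistent parabolic loss from one oscillation estimate and two absorption arguments. The bound holds for all well-spread product sites. Its remainder is the optimal recovery rate for those sites, up to a logarithm when $d=2$, and the upper bound for that rate follows from the error bound itself. We have not determined whether the logarithm is needed in the recovery rate when $d=2$ and $p=1$. Nor have we treated sites without product structure, such as sparse space-time grids, to which Theorem~\ref{lower} does not apply.

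\begin{thebibliography}{99}\small
\bibitem{BDPS} A.~Bonito, R.~DeVore, G.~Petrova and J.~W.~Siegel, \emph{Convergence and error control of consistent PINNs for elliptic PDEs}, arXiv:2406.09217, 2024.
\bibitem{Costabel} M.~Costabel, \emph{Boundary integral operators for the heat equation}, Integral Equations Operator Theory 13 (1990).
\bibitem{DL} R.~DeVore and G.~G.~Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\bibitem{DS} R.~DeVore and R.~Sharpley, \emph{Besov spaces on domains in $\R^d$}, Trans. Amer. Math. Soc. 335 (1993).
\bibitem{DNS} S.~Dohr, K.~Niino and O.~Steinbach, \emph{Space-time boundary element methods for the heat equation}, in Space-Time Methods, De Gruyter, 2019.
\bibitem{Faermann} B.~Faermann, \emph{Localization of the Aronszajn--Slobodeckij norm and application to adaptive boundary element methods. Part II}, Numer. Math. 92 (2002).
\bibitem{FG} H.~G.~Feichtinger and K.~Gr\"ochenig, \emph{Iterative reconstruction of multivariate band-limited functions from irregular sampling values}, SIAM J. Math. Anal. 23 (1992).
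\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{JM} P.~Jaming and E.~Malinnikova, \emph{An uncertainty principle and sampling inequalities in Besov spaces}, arXiv:1503.08590, 2015.
\bibitem{JN} P.~Jaming and F.~Negreira, \emph{A sampling theorem for functions in Besov spaces on spaces of homogeneous type}, arXiv:1706.09792, 2017.
\bibitem{KMM} A.~Khan, K.-A.~Mardal and S.~Mishra, \emph{Mixed consistent PINNs for elliptic obstacle problems with stability analysis}, arXiv:2604.01719, 2026.
\bibitem{LM} J.-L.~Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~II, Springer, 1972.
\bibitem{MP} W.~R.~Madych and E.~H.~Potter, \emph{An estimate for multivariate interpolation}, J. Approx. Theory 43 (1985).
\bibitem{MK} S.~Mishra and A.~Khan, \emph{A priori error analysis of consistent PINNs for parabolic PDEs}, arXiv:2506.17614, version of June 2025.
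\bibitem{RPK} M.~Raissi, P.~Perdikaris and G.~E.~Karniadakis, \emph{Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. 378 (2019).
\bibitem{Rychkov} V.~S.~Rychkov, \emph{On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains}, J. London Math. Soc. 60 (1999).
\bibitem{SP} B.~Sendov and V.~A.~Popov, \emph{The Averaged Moduli of Smoothness}, Wiley, 1988.
\bibitem{Singh} M.~K.~Singh, \emph{Consistent CutPINNs for elliptic PDEs on curved level-set domains}, arXiv:2605.25562, 2026.
\bibitem{Triebel} H.~Triebel, \emph{Theory of Function Spaces}, Birkh\"auser, 1983.
\bibitem{WR} H.~Wendland and C.~Rieger, \emph{Approximate interpolation with applications to selecting smoothing parameters}, Numer. Math. 101 (2005).
\end{thebibliography}
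\end{document}
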